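# Does Borrowing Strength Sharpen the Overall Ranking of Entities?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical models make small area means more precise, and one may expect them to do the same for the ranking of those means. We show that, without strong covariates, they do the opposite. For normal means with a common sampling variance, the flat prior gives the most concentrated posterior distribution of the overall ranking among all Schur-concave priors. This class contains every mixture of exchangeable log-concave priors. The comparison holds for any number of entities and every data set. It holds in the sense of majorization, so it covers entropy and the size of the smallest credible set at every level. It extends to top-$k$ lists and to Poisson counts, and it rests on a correlation inequality between ranks and Schur-concave functions. For the Fay-Herriot model with unequal variances and covariates independent of them, we find the limiting entropy gap between the two analyses. Borrowing strength blurs the ranking whenever the covariates explain less than one half of the variance of the means, and the constant one half is sharp.

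*Keywords:* correlation inequality; effective cardinality; Fay-Herriot model; majorization; Schur-concavity; small area estimation

## 1 Introduction

Agencies that rank regions or institutions from noisy estimates need to say how uncertain the ranking is. Klein, Wright and Wieczorek (2020) and Mogstad et al. (2024) give joint confidence sets for this purpose. Chatterjee, Datta, Hou and Mandal (2024; CDHM hereafter) attach posterior weights to rank vectors. They use two priors: a flat one, called unstructured Bayes (UB), and the hierarchical Bayes (HB) prior based on Fay and Herriot (1979). One of their criteria is *effective cardinality*, the exponential of the entropy of a rank distribution, and they recommend HB.

With its hyperparameters fixed, HB reduces the posterior variance of every mean. It also pulls the means together, which makes them harder to order. We ask which effect wins.

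**Example 1.1.** Table 3 of CDHM reports a simulation with 18 entities and model variance $A$. Take $A=0.005$, no covariate, and Cartesian credible sets. Passing from UB to HB shortens the average interval for a mean from 0.36 to 0.28. Yet the average effective cardinality of a rank rises from 11.27 to 13.43. When a covariate is present it falls, from 7.96 to 6.97. With the same covariate and $A=0.1$, it rises again.

We give two results that account for this pattern. First, with equal sampling variances, no exchangeable shrinkage prior sharpens the ranking, whatever the data. The "noninformative" prior is the extreme member of the class. Second, covariates can reverse the comparison, but in large problems they must explain at least half of the variance of the means to do so.

Section 2 discusses earlier work and Section 3 sets up the comparison. Sections 4 and 5 contain the two results. Section 6 returns to Example 1.1, and Section 7 concludes. All proofs are in the Supplement.

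## 2 Shrinkage and ranks: a review

The closest result concerns a single sign. Casella and Berger (1987) showed that the one-sided $p$-value is the infimum of the posterior probability of the null hypothesis over symmetric unimodal priors. As van Zwet (2019, Proposition 1) explains, the flat prior therefore maximizes the apparent evidence about the sign of a normal mean. This is essentially our Theorem 4.1 for two entities. Gelman and Tuerlinckx (2000) observed that a normal hierarchical prior makes pairwise comparisons more cautious. Neither result controls the joint distribution of the $m!$ rankings.

Two further ingredients are classical. Putting a pair in the order of its parameters raises the probability of a ranking (Savage, 1957; Hollander, Proschan and Sethuraman, 1977). Scaling up a trend makes ranks agree with it more closely, as in the permutation orderings of Yanagimoto and Okamoto (1969). Together these handle a normal prior, whose effect on the ranks is a rescaling of the data. A general shrinkage prior has no such description, and makes the means dependent.

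We treat general priors by the Gaussian interpolation familiar from Pitt (1982), applied on the walls between rankings. The relevant order on rankings is the weak Bruhat order. Its increasing events need not be positively correlated even under the uniform distribution (Johnson, Leader and Long, 2020), so the usual association inequalities do not apply. We are not aware of an earlier version of inequality (3) below for three or more entities, or of the one-half rule of Section 5.

## 3 The framework

### 3.1 Shrinkage priors

The sampling model is
$$Y_i\mid\theta\ \overset{ind}{\sim}\ N(\theta_i,D_i),\qquad i=1,\dots,m,\quad m\ge2. \tag{1}$$
Until Section 5 we take $D_i\equiv D$. Let $R(x)$ be the rank vector of $x$, with rank $m$ for the largest coordinate. Write $x^{ij}$ for $x$ with coordinates $i$ and $j$ exchanged. Throughout, $Z$ is a standard normal variable or vector, independent of everything else.

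A function $w$ is *Schur-concave* if, for each pair $i\ne j$, it is even in $x_i-x_j$ and nonincreasing in $|x_i-x_j|$ when $x_i+x_j$ and the other coordinates are held fixed. A *shrinkage prior* is a Borel Schur-concave density $\pi:\mathbb R^m\to[0,\infty]$, possibly improper, whose posterior at the observed $y$ is proper. Thus moving two means towards each other never lowers the prior density.

The class contains all exchangeable log-concave densities and is closed under mixing. In particular it contains the HB prior without covariates, $\theta_i\mid\beta,A\overset{ind}{\sim}N(\beta,A)$, under any hyperprior. Laplace or logistic random effects are covered in the same way.

We write $P_\pi$ for the posterior law of $R(\theta)$, and $P_{UB}$ for the case $\pi\equiv1$. The latter is the law of $R(y+\sqrt D Z)$, which is also the parametric bootstrap distribution of the ranking.

### 3.2 Comparing two rank distributions

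Call a function $F$ of rank vectors *concordant* with $y$ if
$$F(r)\ge F(r^{ij})\quad\text{whenever } r_i=r_j+1\text{ and }y_i>y_j.$$
An event is concordant if its indicator is. We say that $P$ is *sharper* than $Q$, written $P\succeq Q$, if $E_PF\ge E_QF$ for every concordant $F$, and
$$Q(r)\ge Q(r^{ij})\quad\text{whenever } r_i>r_j\text{ and }y_i>y_j. \tag{2}$$
This relation is transitive.

Often only part of a ranking is published. A *report* $T(r)$ takes a fixed subset of the entities, ranks them among themselves, and merges fixed blocks of consecutive ranks into tiers. Examples are the full ranking, the best entity, the top $k$ with or without their order, a quintile classification, and the relative order of a few chosen states.

Let $H$ denote Shannon entropy and $\mathrm{KL}$ the Kullback-Leibler divergence.

**Proposition 3.1.** *Let $P\succeq Q$, and let $p$ and $q$ be the laws of a report under $P$ and $Q$.*

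*(a) The vector $p$ majorizes $q$: for each $n$, the $n$ largest entries of $p$ sum to at least the $n$ largest entries of $q$.*

*(b) $H(q)\ge H(p)+\mathrm{KL}(p\,\|\,q)$.*

*(c) The individual ranks satisfy $\sum_j\mathrm{Var}_Q(R_j)\ge\sum_j\mathrm{Var}_P(R_j)+\|E_PR-E_QR\|^2$.*

By (a), at every level the smallest credible set under $q$ has at least as many elements as the one under $p$. Effective cardinality and all the other Hill numbers $(\sum_t q_t^{\,s})^{1/(1-s)}$, $s\ge0$, are ordered in the same way.

## 4 The flat prior gives the sharpest ranking

### 4.1 The main comparison

**Theorem 4.1.** *For every $m$, $D$, $y$ and every shrinkage prior $\pi$,*
$$P_{UB}\succeq P_\pi .$$
*If the $y_i$ are not all equal and $\pi$ is not almost everywhere a function of $\sum_i\theta_i$, then $H(P_\pi)>H(P_{UB})$.*

The main step is the following correlation inequality. If $X\sim N(y,DI)$, $F$ is concordant with $y$, and $w\ge0$ is Schur-concave with $Ew(X)<\infty$, then
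$$\mathrm{Cov}\{F(R(X)),\,w(X)\}\le0. \tag{3}$$

Two consequences deserve mention. By Proposition 3.1(b), a shrinkage prior multiplies the effective number of rankings by at least $\exp\mathrm{KL}(P_{UB}\|P_\pi)$. It cannot change the rank distribution without making it more diffuse.

Also, the bootstrap probability of a concordant event is the maximum of its posterior probability over all shrinkage priors. This applies to the event that the observed top ten are the true top ten. It also applies to each highest-probability set $\{r:P_{UB}(r)\ge c\}$. If the means were drawn from any shrinkage prior, UB can only overstate the probability of these events.

Among priors that make the means independent, the hypothesis cannot be weakened.

**Theorem 4.2.** *Let $\pi(\theta)=\prod_i g(\theta_i)$, where $g$ is a positive, bounded, twice continuously differentiable density. Then $P_{UB}\succeq P_\pi$ for all $D$ and $y$ if and only if $g$ is log-concave.*

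### 4.2 Restriction to a credible set

CDHM rank only those posterior draws that fall in an elliptical or Cartesian credible set. This step works in the opposite direction to shrinkage.

Let $K$ be a permutation-invariant convex set with nonempty interior. Let $P_{UB,K}$ be the law of $R(y+\sqrt DZ)$ given $Z\in K$. For fixed $(\beta,A)$, let $P_{HB,K}$ be the law of $R(\nu+\sqrt vZ)$ given $Z\in K$, where
$$\nu_i=\frac{Ay_i+D\beta}{A+D},\qquad v=\frac{AD}{A+D}.$$
Balls and cubes give the two constructions of CDHM, without Monte Carlo error and with fixed hyperparameters.

**Theorem 4.3.** *For every $y$ and $K$, we have $P_{UB,K}\succeq P_{UB}$ and $P_{UB,K}\succeq P_{HB,K}$.*

### 4.3 Count data

Theorem 4.1 is not special to normal errors.

**Theorem 4.4.** *Let $Y_i\mid\theta\overset{ind}{\sim}\mathrm{Poisson}(\theta_i)$, and let UB denote the flat prior on $(0,\infty)^m$. Then $P_{UB}\succeq P_\pi$ for every $y$ and every shrinkage prior $\pi$ on $(0,\infty)^m$.*

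## 5 Covariates and unequal variances: the one-half rule

We now pair (1) with the linking model $\theta_i\overset{ind}{\sim}N(\xi_i,A)$, where $\xi_i=x_i^T\beta$ and $A>0$. No comparison valid for all data is possible here. If $y_1=y_2$, UB gives probability $1/2$ to $\theta_1>\theta_2$, while different covariates or variances let HB break the tie.

We therefore let the data follow the model, with random covariates. Put $B=\mathrm{Var}(\xi_i)$. The covariates explain the fraction $B/(A+B)$ of the variance of $\theta_i$.

**Theorem 5.1.** *Suppose that $D_i\equiv D$, that the $\xi_i$ are i.i.d. normal, and that HB uses the true hyperparameters. Fix any $m$ and any report. Its entropy, each of its Hill numbers, and the size of its smallest credible set at any given level are stochastically larger under HB than under UB when $B\le A$. They are stochastically smaller when $B\ge A$.*

The threshold depends on neither $m$ nor $D$. The next theorem shows that, for large $m$, normal covariates and equal variances are the most favourable case for HB.

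**Assumption-A.** The pairs $(x_i,D_i)$ are i.i.d., with $x_i\in\mathbb R^d$ independent of $D_i$. The matrix $E\,x_ix_i^T$ is finite and nonsingular, and $0<D_{\min}\le D_i\le D_{\max}<\infty$. The HB analysis uses the true $(\beta,A)$, or consistent estimates, or the hyperprior $(\bar D+A)^{-1/2}$ of CDHM, where $\bar D=m^{-1}\sum_iD_i$.

Let $EC_j=\exp H(R_j)$ be the posterior effective cardinality of the rank of entity $j$. Write $h$ for differential entropy and $(\xi,D)$ for a generic pair, and define
$$\Gamma=h\big(\xi+\sqrt{A+2D}\,Z\big)-h\big(\xi+\sqrt A\,Z\big)-\tfrac12E\log(1+D/A).$$

**Theorem 5.2.** *(a) Under Assumption-A, as $m\to\infty$,*
$$\frac{H(P_{HB})-H(P_{UB})}{m}\to\Gamma\qquad\text{and}\qquad\frac1m\sum_{j=1}^m\log\frac{EC_j^{HB}}{EC_j^{UB}}\to\Gamma \tag{4}$$
*in probability.*

*(b) We have*
$$\Gamma\ \ge\ \frac12\,E\log\frac{1+2D/(A+B)}{1+D/A}, \tag{5}$$
*with equality when $\xi$ is normal or constant and $D$ is constant. In particular, $\Gamma>0$ whenever $B/(A+B)<1/2$, and no larger constant has this property.*

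*(c) Suppose instead that there are no covariates, and that the $\theta_i$ are i.i.d., independent of the $D_i$, from any density with finite variance. If HB uses that density as its prior, both quantities in (4) converge to a common positive limit.*

So below one half, the effective number of overall rankings is exponentially larger under HB than under UB. Part (c) complements Theorem 4.2. A prior that is not log-concave can sharpen a comparison at particular data, but when it is correct it still blurs a large ranking.

## 6 The baseball simulation revisited

In Example 1.1 the covariate is uniform with slope 0.4, so $B=0.16/12\approx0.0133$. The one-half rule suggests a reversal between $A=0.01$ and $A=0.1$, which is where it occurs.

The table compares the HB-to-UB ratios of average effective cardinality in the Cartesian columns of CDHM with the exponential of the right side of (5). We use the common value $D=0.0043$ implied by their reported interval length of 0.36.

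| $A$ | 0.001 | 0.005 | 0.01 | 0.1 | 1 |
|---|---|---|---|---|---|
| No covariate, reported | 1.23 | 1.19 | 1.14 | 1.02 | 1.00 |
| No covariate, from (5) | 1.35 | 1.21 | 1.14 | 1.02 | 1.00 |
| Covariate, reported | 0.67 | 0.88 | 0.96 | 1.01 | 1.00 |
| Covariate, from (5) | 0.55 | 0.89 | 0.98 | 1.02 | 1.00 |

This is only an illustration. The simulation has $m=18$, restricts to credible sets, and uses arithmetic rather than geometric means. Its elliptical columns show the same directions, with larger effects at small $A$.

## 7 Summary and conclusions

Precision about the means and precision about their order can move in opposite directions. With equal variances, shrinkage never concentrates the posterior of the ranking. In large Fay-Herriot problems satisfying Assumption-A, it does so only if the covariates explain at least half of the variance.

This is no argument against hierarchical models. If the linking model is correct, the added uncertainty is real and the flat prior conceals it. It does show that a small effective cardinality is a poor reason to prefer one prior to another.

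The rank of a single entity among all $m$ is not a report. Our results on the individual $EC_j$ are therefore asymptotic and averaged over $j$. Whether a normal shrinkage prior increases every $EC_j$ for finite $m$ and equal variances remains open.

# Supplementary Materials

## S.1 The correlation inequality

By rescaling, take $D=1$. Let $X\sim N(y,I)$ have density $\varphi_y$. The facets of the cone $C_r=\{x:R(x)=r\}$ correspond to the pairs with $r_i=r_j+1$. Denote them by $\Sigma_{rij}\subset\{x_i=x_j\}$. Sums over $(r,i,j)$ run over all such triples.

For bounded Borel $w$ and $0\le\rho<1$, put $w_\rho(z)=E\,w(z+\sqrt{1-\rho^2}\,Z)$.

**Lemma S.1.** *For every $F$ and every bounded Borel $w$,*
$$\mathrm{Cov}\{F(R(X)),w(X)\}=2^{-3/2}\int_0^1\sum_{(r,i,j)}\{F(r)-F(r^{ij})\}\int_{\Sigma_{rij}}(\partial_iw_\rho-\partial_jw_\rho)\big(\rho x+(1-\rho)y\big)\,\varphi_y(x)\,dS(x)\,d\rho .$$

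**Proof.** Put $u_\rho(x)=w_\rho(\rho x+(1-\rho)y)$. This is Mehler's formula for the Ornstein-Uhlenbeck semigroup with stationary density $\varphi_y$, at time $-\log\rho$. For $0<\rho<1$, the function $u_\rho$ is smooth with bounded derivatives, and
$$\rho\,\varphi_y\,\partial_\rho u_\rho=-\mathrm{div}(\varphi_y\nabla u_\rho).$$
In $L^2(\varphi_y)$ it tends to $Ew(X)$ as $\rho\downarrow0$ and to $w$ as $\rho\uparrow1$. Hence the covariance equals $J(1-)-J(0+)$, where
$$J(\rho)=\sum_rF(r)\int_{C_r}u_\rho\,\varphi_y\,dx.$$

The inward unit normal of $C_r$ on $\Sigma_{rij}$ is $(e_i-e_j)/\sqrt2$. Gaussian decay justifies differentiating under the integral and applying the divergence theorem, which gives
$$\rho J'(\rho)=2^{-1/2}\sum_{(r,i,j)}F(r)\int_{\Sigma_{rij}}(\partial_iu_\rho-\partial_ju_\rho)\,\varphi_y\,dS.$$
The triples $(r,i,j)$ and $(r^{ij},j,i)$ describe the same facet with opposite normals. Average their contributions, use $\nabla u_\rho(x)=\rho\nabla w_\rho(\rho x+(1-\rho)y)$, and integrate in $\rho$. The integral converges because $|\nabla w_\rho|\le C(1-\rho^2)^{-1/2}$. ∎

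The weak form of the next lemma is a case of the convolution theorem of Marshall and Olkin (1974).

**Lemma S.2.** *Let $w$ be bounded and Schur-concave. Then $(\partial_iw_\rho-\partial_jw_\rho)(z)$ is zero if $z_i=z_j$, and nonpositive if $z_i>z_j$. In the second case it is negative unless $w$ is a.e. a function of the sum of the coordinates.*

**Proof.** Use orthogonal coordinates $z=(\zeta,t)$ with $t=(z_i-z_j)/\sqrt2$, and put $\sigma=\sqrt{1-\rho^2}$. With $\phi$ the standard normal density,
$$\partial_tw_\rho(\zeta,t)=\sigma^{-1}E\int_0^\infty s\phi(s)\{w(\zeta+\sigma Z,t+\sigma s)-w(\zeta+\sigma Z,t-\sigma s)\}\,ds.$$
The integrand is zero for $t=0$ and nonpositive for $t>0$.

Suppose the derivative vanishes at some point with $t>0$. Then for almost every $\zeta'$, the function $w(\zeta',\cdot)$ takes equal values at $a-t$ and $a+t$ for almost every $a>t$. Being monotone on $(0,\infty)$, it is constant there, and it is even. So $w$ is a.e. invariant under translations along $e_i-e_j$. By symmetry the same holds for every pair, and these directions span the vectors with sum zero. ∎

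**Proof of (3).** First let $w$ be bounded. For $x\in\Sigma_{rij}$, the point $z=\rho x+(1-\rho)y$ satisfies
$$z_i-z_j=(1-\rho)(y_i-y_j). \tag{S.1}$$
If $y_i>y_j$, the difference of $F$ in Lemma S.1 is nonnegative and the derivative is nonpositive. If $y_i<y_j$, both signs are reversed. If $y_i=y_j$, the derivative is zero. Every term is therefore nonpositive. For unbounded $w$, apply this to the Schur-concave functions $\min(w,n)$ and let $n\to\infty$. ∎

Apply the same argument to $w(\cdot-y)$, with $w$ bounded and Schur-concave. The derivative of $w_\rho$ is now evaluated at $z=\rho(x-y)$, where $z_i-z_j=-\rho(y_i-y_j)$. This has the opposite sign to (S.1), so for concordant $F$,
$$\mathrm{Cov}\{F(R(X)),\,w(X-y)\}\ge0. \tag{S.2}$$

## S.2 Proofs of the finite-sample results

**Proof of Proposition 3.1.** We first show that $r\mapsto q_{T(r)}$ is concordant. Let $r_i=r_j+1$ and $y_i>y_j$, and suppose that $t=T(r)$ differs from $T(r^{ij})$. Then both entities are reported, and $i$ is in a higher tier than $j$. Every $s$ with $T(s)=t$ therefore has $s_i>s_j$. The map $s\mapsto s^{ij}$ is a bijection from these rankings to those with report $T(r^{ij})$. Summing (2) proves the claim.

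(a) Let $\psi$ be convex on $\mathbb R$, with right derivative $\psi'$. Then $F(r)=\psi'(q_{T(r)})$ is concordant, so
$$\sum_t\{\psi(p_t)-\psi(q_t)\}\ge\sum_t\psi'(q_t)(p_t-q_t)=E_PF-E_QF\ge0.$$
This is the Hardy-Littlewood-Pólya criterion for majorization.

(b) The event $\{q_{T(r)}>0\}$ is concordant and has $Q$-probability one. It thus has $P$-probability one, and we may sum over the support of $q$:
$$H(q)-H(p)=\mathrm{KL}(p\|q)+\sum_t(p_t-q_t)\log q_t .$$
The last sum equals $E_PF-E_QF\ge0$ for $F(r)=\max\{\log q_{T(r)},-M\}$ with $M$ large.

(c) Put $a=E_QR$ and $b=E_PR$. By (2), $a_i\ge a_j$ when $y_i>y_j$. So $F(r)=a^Tr$ is concordant and $a^T(b-a)\ge0$. Hence $\|b\|^2\ge\|a\|^2+\|b-a\|^2$. The claim follows because $\|R\|^2$ is constant. ∎

**Proof of Theorem 4.1.** Take $D=1$. The prior is symmetric, and
$$\varphi_y(x)/\varphi_y(x^{ij})=\exp\{(x_i-x_j)(y_i-y_j)\}.$$
The change of variable $x\mapsto x^{ij}$ gives (2) for $P_\pi$. For concordant $F$, Bayes' formula and (3) give
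$$E_{P_\pi}F-E_{P_{UB}}F=\frac{\mathrm{Cov}\{F(R(X)),\pi(X)\}}{E\pi(X)}\le0 .$$

For strictness, choose $y_i>y_j$ and the concordant function $F=1\{r_i>r_j\}$. Choose $n$ such that $\min(\pi,n)$ is not a.e. a function of the sum. Its covariance with $F(R(X))$ is negative by Lemmas S.1 and S.2. The remainder $(\pi-n)_+$ is Schur-concave, so its covariance is nonpositive. Thus $P_\pi\ne P_{UB}$, and Proposition 3.1(b) gives the strict entropy inequality. ∎

**Proof of Theorem 4.2.** If $g$ is log-concave, Theorem 4.1 applies. Otherwise put $\ell=\log g$ and choose $a$ with $\ell''(a)>0$. Take $D=\varepsilon^2$, $y_1=a+\varepsilon$ and $y_2=a-\varepsilon$. By independence, the other entities do not affect the comparison of these two.

Let $X\sim N((1,-1)^T,I)$. The variables $S=X_1+X_2$ and $U=X_1-X_2$ are independent. The difference $P_\pi(R_1>R_2)-P_{UB}(R_1>R_2)$ has the sign of the covariance of $1\{U>0\}$ with
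$$\frac{g(a+\varepsilon X_1)g(a+\varepsilon X_2)}{g(a)^2}=1+\varepsilon\ell'(a)S+\frac{\varepsilon^2}{2}\ell'(a)^2S^2+\frac{\varepsilon^2}{4}\ell''(a)(S^2+U^2)+o(\varepsilon^2).$$
Since $g$ is bounded, the remainder is at most $C\varepsilon^2\|X\|^2$ in absolute value, so the expansion holds in $L^1$. The covariance is therefore
$$\tfrac14\varepsilon^2\ell''(a)\,\mathrm{Cov}(1\{U>0\},U^2)+o(\varepsilon^2).$$
For $U\sim N(\mu,\sigma^2)$ one has $\mathrm{Cov}(1\{U>0\},U^2)=\mu\sigma\phi(\mu/\sigma)$, and here $\mu=2$. For small $\varepsilon$, the concordant event $\{R_1>R_2\}$ is thus more probable under $\pi$ than under UB. ∎

**Proof of Theorem 4.3.** Take $D=1$. The indicator $1_K$ is Schur-concave, so (S.2) gives $P_{UB,K}\succeq P_{UB}$.

Next, $P_{HB,K}$ is the law of $R(ty+Z)$ given $Z\in K$, where $t=\sqrt{A/(A+1)}<1$. The conditional density of $ty+Z$ has the form $w(x-ty)$ with $w$ Schur-concave. If $x_i>x_j$ and $y_i>y_j$, then $w(x-ty)\ge w(x^{ij}-ty)$. This gives (2).

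For almost every $z$, the line $s\mapsto sy+z$ crosses the hyperplanes $\{x_i=x_j\}$ one at a time. Each crossing exchanges two adjacent ranks in favour of the larger $y$. Hence $F(R(y+z))\ge F(R(ty+z))$ for concordant $F$, and we take expectations. ∎

**Proof of Theorem 4.4.** The flat posterior has density $f(x)=\prod_ix_i^{y_i}e^{-x_i}/y_i!$. Since $f(x)/f(x^{ij})=(x_i/x_j)^{y_i-y_j}$, condition (2) holds for $P_\pi$. As before, it suffices to prove (3) for $X\sim f$ and bounded Schur-concave $w$.

Put $a_i=y_i+1$. Let $X_b$ have independent gamma coordinates with shapes $b_i$ and unit scale. Define
$$V_t(b)=E\,w\big((1-e^{-t})X_b\big),\qquad u_t(x)=E\,V_t(a+N),$$
where the $N_i$ are independent $\mathrm{Poisson}(\kappa x_i)$ and $\kappa=1/(e^t-1)$. This is the standard representation of the Laguerre semigroup. It satisfies
$$f\,\partial_tu_t=\sum_i\partial_i(x_if\,\partial_iu_t),$$
with $L^2(f)$ limits $u_0=w$ and $u_\infty=Ew(X)$. For $t>0$ its spatial derivatives are bounded.

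Repeat the proof of Lemma S.1. There is no flux through $\{x_i=0\}$, and $x_i=x_j$ on $\Sigma_{rij}$, so
$$\mathrm{Cov}\{F(R(X)),w(X)\}=2^{-3/2}\int_0^\infty\sum_{(r,i,j)}\{F(r)-F(r^{ij})\}\int_{\Sigma_{rij}}x_i(\partial_iu_t-\partial_ju_t)\,f\,dS\,dt .$$
Let $\delta=y_i-y_j\ge0$ and $x_i=x_j$. It remains to show that
$$\partial_iu_t-\partial_ju_t=\kappa\,E\{V_t(a+N+e_i)-V_t(a+N+e_j)\} \tag{S.3}$$
is nonpositive, and is zero if $\delta=0$.

The function $V_t$ is Schur-concave, as in Proschan and Sethuraman (1977). To see this directly, fix $b_i+b_j=s$. The sum of the two gamma variables is independent of their proportion $U\sim\mathrm{Beta}(b_i,b_j)$. The density of $\max(U,1-U)$ on $(1/2,1)$ is proportional to
$$\{u(1-u)\}^{s/2-1}\cosh\Big\{\frac{b_i-b_j}{2}\log\frac u{1-u}\Big\}.$$
This increases in likelihood ratio order with $|b_i-b_j|$, which proves the claim.

In (S.3), condition on $n=N_i+N_j$ and on the other $N_l$. Then $V_t(b)=v(b_i-b_j)$, with $v$ even and nonincreasing in the absolute value of its argument. Since $x_i=x_j$, the difference $S=N_i-N_j$ is a sum of $n$ fair signs. The conditional expectation is
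$$E\{v(\delta+S+1)-v(\delta+S-1)\}=\sum_{k=1}^{n+1}\{v(k+\delta)-v(k-\delta)\}\{P(S=k-1)-P(S=k+1)\}.$$
The second factor is nonnegative. The first is nonpositive, and vanishes if $\delta=0$. ∎

**Proof of Theorem 5.1.** Let $Q_\mu$ be the law of $R(\mu+Z)$. Theorem 4.1, with a centred normal prior, gives $Q_{s\mu}\succeq Q_{s'\mu}$ for $s\ge s'>0$.

Under UB the rank posterior is $Q_{y/\sqrt D}$, and the $y_i$ are i.i.d. normal with variance $A+B+D$. Under HB it is $Q_{\nu/\sqrt v}$, where $v=AD/(A+D)$ and the posterior means $\nu_i$ are i.i.d. normal with variance $A+B-v$. A common shift does not affect ranks. The two random posteriors are therefore distributed as $Q_{s_{UB}N}$ and $Q_{s_{HB}N}$, where $N\sim N(0,I)$ and
$$s_{UB}^2=\frac{A+B}D+1,\qquad s_{HB}^2=\frac{A+B}D+\frac BA .$$
Use the same $N$ for both and apply Proposition 3.1. ∎

## S.3 Proof of Theorem 5.2

The following bound uses the random-order argument of Radhakrishnan (1997). Put $\eta(a)=\int_0^1\log(a+u)\,du$. This function is continuous and increasing, with $\eta(0)=-1$.

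**Lemma S.3.** *For any random rank vector $R$, with $p_j$ the law of $R_j$,*
$$H(R)\le\sum_j\{H(R_j)+\eta(\max_i p_j(i))\}.$$

**Proof.** Draw independent uniform variables $\tau_j$ on $(0,1)$, and reveal the $R_j$ in decreasing order of $\tau_j$. When $j$ is reached, the unused ranks have $p_j$-mass $M_j=\sum_{l:\tau_l\le\tau_j}p_j(R_l)$. Bound each conditional entropy by the cross-entropy against $p_j$ conditioned on the unused ranks. The chain rule gives
$$H(R)\le\sum_j\{H(R_j)+E\log M_j\}.$$
Finally, $E(M_j\mid R,\tau_j)\le\max_ip_j(i)+\tau_j$, and Jensen's inequality applies. ∎

Put $W_j=(x_j,D_j,y_j)$ and $\psi_0=(\beta,A)$. Each posterior for $\theta$ has the form
$$\int\prod_jf_{W_j,\psi}(\theta_j)\,\Lambda_m(d\psi),$$
with normal densities $f_{W,\psi}$. For UB these do not depend on $\psi$, and we take $\Lambda_m$ to be the point mass at $\psi_0$. Put $f_W=f_{W,\psi_0}$ and $g=Ef_W$. Let $G$ be the distribution function of $g$, and let
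$$I=E\,\mathrm{KL}(f_W\|g).$$
We show that either posterior satisfies
$$\frac{H(R)}m=\log m-1-I+o_P(1),\qquad\frac1m\sum_jH(R_j)=\log m-I+o_P(1). \tag{S.4}$$

**Step 1: the hyperparameters.** Every neighbourhood $U$ of $\psi_0$ has $\Lambda_m(U^c)=o_P(1/\log m)$. This is immediate for known or consistently estimated values.

For the hyperprior, let $L_m(b,a)$ be the marginal likelihood, omitting constants. On compact subsets of $\mathbb R^d\times[0,\infty)$, the function $m^{-1}\log L_m$ converges uniformly in probability to
$$\ell(b,a)=-\frac12E\Big[\log(a+D)+\frac{A+D+\{x^T(b-\beta)\}^2}{a+D}\Big].$$
This has its unique maximum at $\psi_0$. Also, for some $c,C>0$ and with probability tending to one, $L_m\le\chi^m$ everywhere, where
$$\chi(b,a)=(a+D_{\min})^{-1/2}\exp\{-(c\|b\|^2-C)_+/(a+D_{\max})\}.$$
The function $\chi$ vanishes at infinity, and $\chi^{d+3}$ is integrable.

Hence, for some $\varepsilon>0$, the integral of $L_m$ over $U^c$ is $O_P(e^{m\{\ell(\psi_0)-2\varepsilon\}})$. With probability tending to one, $L_m\ge e^{m\{\ell(\psi_0)-\varepsilon\}}$ on a fixed small ball about $\psi_0$. The hyperprior is bounded above, and is bounded below on that ball. So $\Lambda_m(U^c)$ is exponentially small.

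We may now choose neighbourhoods $U_m$ shrinking to $\psi_0$ slowly enough that $\Lambda_m(U_m^c)=o_P(1/\log m)$.

**Step 2: a lower bound for the joint entropy.** The density $g$ is a normal mixture with variances bounded above and below, so $|\log g(t)|\le C(1+t^2)$. Near $\psi_0$, the divergence $\mathrm{KL}(f_{W,\psi}\|g)$ is therefore continuous in $\psi$ and dominated by $C(1+\|x\|^2+y^2)$. The uniform law of large numbers gives, uniformly over $\psi\in U_m$,
$$\frac1m\sum_j\mathrm{KL}(f_{W_j,\psi}\|g)=I+o_P(1),\qquad\frac1m\sum_j\|f_{W_j,\psi}-f_{W_j}\|_1=o_P(1). \tag{S.5}$$

Under $g^{\otimes m}$ the ranking is uniform. For fixed $\psi$, the data processing inequality thus gives
$$\log m!-H_\psi(R)\le\sum_j\mathrm{KL}(f_{W_j,\psi}\|g).$$
Use this on $U_m$, and use $H_\psi(R)\ge0$ on $U_m^c$. Concavity of entropy, Step 1 and Stirling's formula yield
$$H(R)/m\ge\log m-1-I-o_P(1). \tag{S.6}$$

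**Step 3: an upper bound for the marginal entropies.** Fix $k$, and put $K_j=\lceil kR_j/m\rceil$. Let $\lambda_W$ be the law of $\lceil kG(\theta)\rceil$ when $\theta\sim f_W$.

Let $G_m$ be the empirical distribution function of a posterior draw. By (S.5) and the law of large numbers, the conditional mean of $G_m(t)$ given $\psi\in U_m$ tends to $G(t)$, uniformly in $\psi$. Its conditional variance is at most $1/m$. Since $G$ is continuous, $\sup|G_m-G|\to0$ in probability.

Now $R_j/m=G_m(\theta_j)$. When $\sup|G_m-G|\le\varepsilon$, we can have $K_j\ne\lceil kG(\theta_j)\rceil$ only if $R_j/m$ is within $\varepsilon$ of a multiple of $1/k$. At most $(k+1)(2\varepsilon m+1)$ indices qualify. Together with (S.5), this shows that the total variation distance between the posterior law of $K_j$ and $\lambda_{W_j}$, averaged over $j$, is $o_P(1)$.

We have
$$H(R_j)\le H(K_j)+\log\lceil m/k\rceil,\qquad \max_ip_j(i)\le\max_lP(K_j=l).$$
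Uniform continuity on the $k$-point simplex and the law of large numbers therefore give
$$\frac1m\sum_jH(R_j)\le\log m-I_k+o_P(1),\qquad\frac1m\sum_j\eta(\max_ip_j(i))\le E\eta(\max\lambda_W)+o_P(1),$$
where $I_k=\log k-EH(\lambda_W)$.

The quantity $I_k$ is the expected divergence of $f_W$ from $g$ on the partition into $k$ cells of equal $g$-probability. Let $k\to\infty$ through powers of two. Then $I_k\uparrow I$, and $\max\lambda_W\to0$ because $f_W\ll g$. Lemma S.3 now gives
$$\frac{H(R)}m\le\frac1m\sum_jH(R_j)-1+o_P(1)\le\log m-1-I+o_P(1).$$
With (S.6), this proves (S.4).

**Step 4: the constants.** We have $I=h(g)-Eh(f_W)$. Under UB, $g$ is the density of $\xi+\sqrt{A+2D}\,Z$, and $f_W$ has variance $D$. Under HB, $g$ is the density of $\xi+\sqrt A\,Z$, and $f_W$ has variance $AD/(A+D)$. Thus $I_{UB}-I_{HB}=\Gamma$, which proves (a).

For (b), let $\theta$ be a generic mean. It is independent of $D$ and has variance $A+B$. We use two standard facts (Cover and Thomas, 2006). The entropy power inequality states that $e^{2h(U+V)}\ge e^{2h(U)}+e^{2h(V)}$ for independent $U$ and $V$. The normal law maximizes entropy at fixed variance, so $e^{2h(\theta)}\le(A+B)e^{2h(Z)}$. Conditioning on $D$ gives
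$$h(\theta+\sqrt{2D}\,Z)\ge h(\theta+\sqrt{2D}\,Z\mid D)\ge h(\theta)+\tfrac12E\log\Big(1+\frac{2D}{A+B}\Big).$$
This is (5), with equality throughout when $\theta$ is normal and $D$ is constant. The right side of (5) has the sign of $A-B$, which proves (b).

For (c) there are no hyperparameters. Steps 2 and 3 then need only the ordinary law of large numbers, $f_W\ll g$ and $I<\infty$. Under HB, $g$ is the prior density and $I$ is the mutual information of $\theta$ and $(D,y)$. Hence
$$I_{HB}=h(\theta+\sqrt D\,Z\mid D)-h(\sqrt D\,Z\mid D),\qquad I_{UB}=h(\theta+\sqrt{2D}\,Z)-h(\sqrt D\,Z\mid D).$$
Both are finite because $\theta$ has finite variance. Finally,
$$I_{UB}-I_{HB}\ge h(\theta+\sqrt{2D}\,Z\mid D)-h(\theta+\sqrt D\,Z\mid D)>0$$
by the entropy power inequality. ∎
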